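# A Short Proof of Topsøe's Glivenko-Cantelli Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider the Borel sets in $\mathbb R^N$ whose boundary misses an open ball of radius $\eta(\delta)$ centred within distance $\delta$ of each boundary point, for every $\delta>0$. Here $\eta$ is non-decreasing and $0<\eta(\delta)\le\delta$. By results of Topsøe and Mejlbro, if $\int_0^1\delta^{-N-1}\eta(\delta)^N\,d\delta=\infty$, these sets form a Glivenko-Cantelli class for every distribution with absolutely continuous non-atomic part. The condition is sharp up to truncation of $\eta$. We give a short self-contained proof, whose main step is the choice of a single sequence of disjoint balls. We also prove Topsøe's formula for the Glivenko-Cantelli constant in metric spaces with relatively compact, connected balls.

---

Let $X_1,X_2,\dots$ be independent random points with distribution $P$ in a separable metric space $(S,d)$, and let $P_n$ be their empirical distributions. For a class $\mathfrak A$ of Borel sets and finite measures $\mu,\nu$, write

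$$\|\nu-\mu\|_{\mathfrak A}=\sup_{A\in\mathfrak A}|\nu(A)-\mu(A)|.$$

If $\|P_n-P\|_{\mathfrak A}$ converges to a constant outside an event of probability zero, we call this limit the *Glivenko-Cantelli constant* $G(P,\mathfrak A)$. The classical theorem says that it vanishes for the half-lines in $\mathbb R$.

The main result of Topsøe [9], contained in his Theorems 3–5, concerns the much larger classes $\mathfrak A_\eta$ described in the summary. It has two parts:

1) If the open balls of $S$ are relatively compact and connected, then $G(P,\mathfrak A_\eta)=0$ exactly when the non-atomic part of $P$ vanishes on the boundaries of all sets in $\mathfrak A_\eta$. Moreover, weak convergence to a measure vanishing on these boundaries is uniform over $\mathfrak A_\eta$.

2) In $\mathbb R^N$ these boundaries are Lebesgue null if the integral above diverges. If it converges, then for a suitable $\delta_0>0$ the class defined by $\eta\wedge\eta(\delta_0)$ contains a set with boundary of positive measure.

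Both parts are proved below in their original generality, as Theorems 1 and 2. Beyond elementary measure theory we use only the strong law of large numbers and the convergence of weakly convergent measures on sets with null boundary.

Some history will explain where the simplification lies. Blum [3] treated monotone sets and Ranga Rao [8] convex sets. Topsøe obtained 1) from the theory of uniformity classes, for which see [2]. The harder part 2) is credited in [9] to Mejlbro. Its proof converts the holes into dyadic cubes, counts the cubes that survive each generation, and estimates an infinite product. Related Vitali theorems and nullset criteria followed in [5], [7] and [10].

Similar divergence theorems occur in Diophantine approximation. They are proved by quasi-independence [1], or by counting, block by block, how many separated balls meet earlier ones ([6], [4, Lemma 2]). Like Mejlbro's proof, these arguments have to control the overlap between generations. Here we choose only one hole at each scale $cn^{-1/N}$. The triangle inequality then shows that the holes, shrunk by a factor 4, do not overlap at all.

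We write $S(x,r)$ for the open ball and $S(D,r)=\{x:d(x,D)<r\}$, with $d(x,\emptyset)=\infty$. The non-atomic part of $P$ is $P_c$, and $\lambda$ is Lebesgue measure. Our one general tool is a standard estimate.

**Lemma 1.** *Let $\{C_i\}$ be a countable Borel partition of $S$, and let $A^*$ denote the union of the cells that meet both $A$ and its complement. If finite measures satisfy $\mu_n(S)\to\mu(S)$ and $\mu_n(C_i)\to\mu(C_i)$ for each $i$, then for any class $\mathfrak A$ of Borel sets*

$$\limsup_{n\to\infty}\|\mu_n-\mu\|_{\mathfrak A}\le\sup_{A\in\mathfrak A}\mu(A^*).$$

*Proof.* Put $e_{ni}=|\mu_n(C_i)-\mu(C_i)|$. The quantity $|\mu_n(A\cap C_i)-\mu(A\cap C_i)|$ is at most $e_{ni}$ if $C_i$ lies in $A$ or in its complement. In any case it is at most $\max(\mu_n(C_i),\mu(C_i))\le e_{ni}+\mu(C_i)$. Hence $|\mu_n(A)-\mu(A)|\le\sum_i e_{ni}+\mu(A^*)$. By dominated convergence,

$$\sum_i e_{ni}=\mu_n(S)-\mu(S)+2\sum_i\bigl(\mu(C_i)-\mu_n(C_i)\bigr)^+\to0.\qquad\square$$

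## Glivenko-Cantelli Results for Sets with Porous Boundaries

Fix a non-decreasing function $\eta$ on $(0,\infty)$ with $0<\eta(\delta)\le\delta$. Let $\mathfrak D_\eta$ consist of the closed sets $D$ satisfying

$$\forall x\in D\quad\forall\delta>0\quad\exists y\in S:\qquad d(x,y)\le\delta,\quad d(y,D)\ge\eta(\delta).\tag{1}$$

Topsøe's class $\mathfrak A_\eta$ consists of the Borel sets $A$ with $\partial A\in\mathfrak D_\eta$; this is form (3) of the definition in [9].

Property (1) passes to closed subsets. It also forces $D$ to have empty interior, so that $D=\partial D$. Thus $\mathfrak D_\eta\subset\mathfrak A_\eta$, and for a finite measure $\mu$ we may put

$$\beta(\mu)=\sup_{A\in\mathfrak A_\eta}\mu(\partial A)=\sup_{D\in\mathfrak D_\eta}\mu(D).$$

For this reason we shall need limits of boundaries only, and never of the sets they bound.

**Lemma 2.** *Suppose that the balls of $S$ are relatively compact. For every finite measure $\mu$ and every $\varepsilon>0$ there is an $r>0$ such that $\mu(S(D,r))\le\beta(\mu)+\varepsilon$ for all $D\in\mathfrak D_\eta$.*

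*Proof.* Otherwise there are $D_n\in\mathfrak D_\eta$ and $r_n\to0$ with $\mu(S(D_n,r_n))>\beta(\mu)+\varepsilon$. The functions $d(\cdot,D_n)$ are 1-Lipschitz. By diagonal selection on a countable dense set, we may assume that they converge pointwise to a function $f$, which is either 1-Lipschitz or identically $\infty$. The set $D=\{f=0\}$ is closed, and $f\le d(\cdot,D)$. Every point lying in infinitely many $S(D_n,r_n)$ belongs to $D$, so $\mu(D)\ge\beta(\mu)+\varepsilon$.

We reach a contradiction by checking (1) for $D$. Given $x\in D$ and $\delta>0$, take $x_n\in D_n$ with $x_n\to x$. Then take $y_n$ with $d(x_n,y_n)\le\delta$ and $d(y_n,D_n)\ge\eta(\delta)$. The bounded sequence $\{y_n\}$ has a cluster point $y$, which satisfies $d(x,y)\le\delta$ and $d(y,D)\ge f(y)\ge\eta(\delta)$. $\square$

The next result contains Theorem 3 of [9], together with the formula stated without a detailed proof in the remark following it.

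**Theorem 1.** *Suppose that the open balls of $S$ are relatively compact and connected.*

(i) *If finite measures $\mu_n$ converge weakly to a finite measure $\mu$, then $\limsup_n\|\mu_n-\mu\|_{\mathfrak A_\eta}\le\beta(\mu)$. In particular, the convergence is uniform over $\mathfrak A_\eta$ if $\mu(\partial A)=0$ for all $A\in\mathfrak A_\eta$.*

(ii) *For every $P$, the constant $G(P,\mathfrak A_\eta)$ exists and equals $\beta(P_c)$.*

*Proof.* (i) Given $\varepsilon>0$, take $r$ from Lemma 2. Concentric balls of different radii have disjoint boundaries, so each point is the centre of an open ball of radius less than $r/2$ with $\mu$-null boundary. Countably many of these balls, $B_1,B_2,\dots$, cover $S$. The cells $C_i=B_i\setminus\bigcup_{j<i}B_j$ have diameter less than $r$ and $\mu$-null boundary, whence $\mu_n(C_i)\to\mu(C_i)$. Also $\mu_n(S)\to\mu(S)$.

If $x\in A^*$, the connected ball $S(x,r)$ meets both $A$ and its complement, and so it meets $\partial A$. Thus $A^*\subset S(\partial A,r)$, and Lemma 1 gives the bound $\beta(\mu)+\varepsilon$.

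(ii) Let $T$ be the countable set of atoms of $P$. Construct $r$ and the partition as above for $\mu=P_c$, and then make each point of $T$ a separate cell. A single point cannot be split, so now $A^*\subset S(\partial A,r)\setminus T$. Hence $P(A^*)\le\beta(P_c)+\varepsilon$ for all $A\in\mathfrak A_\eta$. By the strong law, almost surely $P_n(C)\to P(C)$ for every cell $C$. Lemma 1 gives

$$\limsup_n\|P_n-P\|_{\mathfrak A_\eta}\le\beta(P_c)+\varepsilon\qquad\text{a.s.}$$

For the lower bound, choose $D\in\mathfrak D_\eta$ with $P_c(D)\ge\beta(P_c)-\varepsilon$. The finite set $F_n=\{X_1,\dots,X_n\}\cap(D\setminus T)$ belongs to $\mathfrak A_\eta$, and $P(F_n)=0$. Therefore

$$\|P_n-P\|_{\mathfrak A_\eta}\ge P_n(F_n)=P_n(D\setminus T)\to P_c(D)\qquad\text{a.s.}$$

Let $\varepsilon\to0$ along a sequence. $\square$

From now on $S=\mathbb R^N$ with the euclidean metric, and

$$I(\eta)=\int_0^1\frac{\eta(\delta)^N}{\delta^{N+1}}\,d\delta.$$

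The following is Theorem 5 of [9].

**Theorem 2.** (i) *If $I(\eta)=\infty$, then $\lambda(\partial A)=0$ for every $A\in\mathfrak A_\eta$.*

(ii) *If $I(\eta)<\infty$, there are $\delta_0>0$ and a compact set $D\in\mathfrak A_{\eta'}$, where $\eta'=\eta\wedge\eta(\delta_0)$, such that $\lambda(\partial D)>0$.*

*Proof of (i).* Suppose that some $D\in\mathfrak D_\eta$ has positive measure. Passing to a closed subset, we may assume that $D$ is bounded. Choose $c>0$ so that a ball of radius $2c$ has volume $\lambda(D)$, and put

$$\delta_n=cn^{-1/N}.$$

A ball of radius $2\delta_n$ has volume $\lambda(D)/n$, so $n-1$ such balls cannot cover $D$. For $n=1,2,\dots$ we can therefore choose first a point $x_n\in D$, and then by (1) a point $y_n$, such that

$$|x_n-y_j|\ge2\delta_n\quad(j<n),\qquad |x_n-y_n|\le\delta_n,\qquad d(y_n,D)\ge\eta(\delta_n).$$

Since $x_n\in D$, we have for $j<n$

$$|y_n-y_j|\ \ge\ |x_n-y_j|-\delta_n\ \ge\ \tfrac12|x_n-y_j|\ \ge\ \tfrac12\eta(\delta_j)\ \ge\ \tfrac14\eta(\delta_j)+\tfrac14\eta(\delta_n).$$

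So the balls $S(y_n,\eta(\delta_n)/4)$ are pairwise disjoint. They lie in the bounded set $S(D,2c)$, and hence $\sum_n\eta(\delta_n)^N<\infty$. It follows that

$$\int_0^c\frac{\eta(\delta)^N}{\delta^{N+1}}\,d\delta\ \le\ \sum_{n\ge1}\eta(\delta_n)^N\int_{\delta_{n+1}}^{\delta_n}\frac{d\delta}{\delta^{N+1}}\ =\ \frac1{Nc^N}\sum_{n\ge1}\eta(\delta_n)^N<\infty,$$

contrary to $I(\eta)=\infty$. $\square$

*Proof of (ii).* Splitting $I(\eta)$ at the points $2^{-k}$ and using monotonicity, we obtain $\sum_k2^{kN}\eta(2^{-k})^N<\infty$. Let $Q$ be a closed cube of diameter 1. Divide it into $2^{kN}$ congruent cubes, and let $Y_k$ be the set of their centres. Since the series converges, for large $m$ the compact set

$$D=Q\setminus\bigcup_{k\ge m}S\bigl(Y_k,\eta(2^{-k})\bigr)$$

has positive measure. Put $\delta_0=2^{-m}$.

Let $x\in D$ and $0<\delta\le\delta_0$, and choose $k\ge m$ with $2^{-k-1}<\delta\le2^{-k}$. Some $y\in Y_k$ has $|x-y|\le2^{-k-1}<\delta$, and $d(y,D)\ge\eta(2^{-k})\ge\eta(\delta)$. For $\delta>\delta_0$, use the point $y$ found for $\delta_0$. Thus $D\in\mathfrak D_{\eta'}$, and $D=\partial D$. $\square$

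Together the two theorems give the euclidean Glivenko-Cantelli result, which includes Theorem 4 of [9].

**Theorem 3.** *If $I(\eta)=\infty$, and in particular if $\limsup_{\delta\to0}\eta(\delta)/\delta>0$, then $G(P,\mathfrak A_\eta)=0$ for every distribution $P$ on $\mathbb R^N$ with $P_c\ll\lambda$. If $I(\eta)<\infty$, there are $\delta_0>0$ and $P\ll\lambda$ with $G(P,\mathfrak A_{\eta\wedge\eta(\delta_0)})=1$.*

*Proof.* Combine Theorem 1(ii) with Theorem 2, taking $P$ uniform on $D$ for the last assertion. For the special case, suppose that $\eta(t)\ge at$ for a fixed $a>0$ and arbitrarily small $t$. Each such interval $[t,2t]\subset(0,1]$ contributes at least $a^N2^{-N-1}$ to $I(\eta)$, so $I(\eta)=\infty$. $\square$

As observed in [9], the choice $\eta(\delta)=\delta$ covers the convex Borel sets, and $\eta(\delta)=\delta/\sqrt N$ covers the sets of Blum.

*Remark.* One can also say exactly what happens without truncating $\eta$. Put $\gamma(a)=\inf_{\delta\ge a}(\delta-\eta(\delta))$. *In $\mathbb R^N$, we have $G(P,\mathfrak A_\eta)=0$ for all $P$ with $P_c\ll\lambda$ if and only if $I(\eta)=\infty$ or $\gamma(a)=0$ for some $a>0$.* By Theorem 1(ii), it suffices to decide when all members of $\mathfrak D_\eta$ are Lebesgue null. The case $I(\eta)=\infty$ has been settled.

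Suppose that $\gamma(a)=0$, and let $x\in D\in\mathfrak D_\eta$ and $0<t\le a$. Choose $\delta\ge a$ with $\delta-\eta(\delta)\le t/2$, and take $y$ from (1). The point $z=x+(t/\delta)(y-x)$ satisfies

$$|z-x|\le t,\qquad d(z,D)\ge\eta(\delta)-(\delta-t)\ge t/2.$$

Theorem 2(i), applied to the function $t\mapsto(t\wedge a)/2$, gives $\lambda(D)=0$.

Suppose instead that $I(\eta)<\infty$ and that $\gamma$ is everywhere positive. The set constructed in Theorem 2(ii) has a closed subset $E$ of positive measure and diameter at most $\gamma(\delta_0)$. This subset satisfies (1) for $\delta\le\delta_0$. For $\delta>\delta_0$ and $x\in E$, any $y$ with $|y-x|=\delta$ has $d(y,E)\ge\delta-\gamma(\delta_0)\ge\eta(\delta)$. Hence $E\in\mathfrak D_\eta$.

**Acknowledgements.** The results of Theorems 1–3 are essentially those of Topsøe and Mejlbro [9]. Lemma 1 combines the usual partition argument (compare [2], [3], [8]) with Scheffé's lemma. Compactness of a class of boundaries is used in [2, Theorem 4], and Lemma 2 recasts the relevant part of Topsøe's limit argument in terms of distance functions. The lower bound in Theorem 1(ii) is his. The example in Theorem 2(ii) is Mejlbro's, with balls in place of cubes.

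The contribution of this note is the proof of Theorem 2(i), along with the shorter route to Theorem 1 and the final remark. Choosing disjoint balls one after another is familiar from Vitali's covering theorem, and the scales $n^{-1/N}$ appear in [4]. I do not know an earlier occurrence of the selection used here, but I have not been able to consult the full texts of [5], [7] and [10].

## References

1. Beresnevich, V., Dickinson, D., Velani, S.: Measure theoretic laws for lim sup sets. Mem. Amer. Math. Soc. **179**, no. 846 (2006).
2. Billingsley, P., Topsøe, F.: Uniformity in weak convergence. Z. Wahrscheinlichkeitstheorie verw. Geb. **7**, 1–16 (1967).
3. Blum, J.R.: On the convergence of empiric distribution functions. Ann. Math. Statist. **26**, 527–529 (1955).
4. Boshernitzan, M., Chaika, J.: Borel-Cantelli sequences. arXiv:0910.5412.
5. Jørsboe, O., Mejlbro, L., Topsøe, F.: Some Vitali theorems for Lebesgue measure. Math. Scand. **48**, 259–285 (1981).
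6. Kurzweil, J.: On the metric theory of inhomogeneous diophantine approximations. Studia Math. **15**, 84–112 (1955).
7. Mejlbro, L., Topsøe, F.: A precise Vitali theorem for Lebesgue measure. Math. Ann. **230**, 183–193 (1977).
8. Ranga Rao, R.: Relations between weak and uniform convergence of measures with applications. Ann. Math. Statist. **33**, 659–680 (1962).
9. Topsøe, F.: On the Glivenko-Cantelli theorem. Z. Wahrscheinlichkeitstheorie verw. Geb. **14**, 239–250 (1970).
10. Topsøe, F.: On the geometrical structure of Lebesgue nullsets. In: Abstracta, 7th Winter School on Abstract Analysis, 79–87. Praha: Czechoslovak Academy of Sciences 1979.
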